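\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Pt}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\p}{\partial}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Survival of Shocks under Additive Common Noise for a Class of
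Hamilton-Jacobi-Bellman Equations in the Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An additive common noise enters the Hamilton-Jacobi-Bellman (HJB) equation of mean field control through the Hessian $\mathcal H$ along translations. We study what this finite-rank viscosity does to a shock. The coefficients are $C^{1,1}$, the volatilities are constant, and the shock is a non-characteristic interface between two classical solutions of the equation without common noise. As the common noise tends to zero, the jump of the gradient tends to zero wherever the front is transversal to the noise. Near every tangency at which the partial Hessian of the front is definite, the gradient remains discontinuous, and its jump converges to the full jump of the shock. For periodic perturbations of translation invariant problems, shocks survive at every noise intensity. In particular, on an open set of data, a small additive common noise restores neither differentiability of the value function nor uniqueness of the optimal flow.
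\end{abstract}

\section{Introduction}

This paper is about the singularities of solutions of the HJB equation
\begin{align}\label{HJB}
\left\{\begin{aligned}
&-\p_t u(t,\mu)=\frac12\tr\big[\sigma^0\sigma^{0\top}\mathcal Hu(t,\mu)\big]
+\frac12\int_{\R^d}\tr\big[\sigma\sigma^\top\p_x\p_\mu u(t,\mu)(x)\big]\mu(dx)\\
&\hspace{62pt}+\int_{\R^d}\sup_{a\in A}\big\{f(t,x,\mu,a)+b(t,x,\mu,a)\cdot\p_\mu u(t,\mu)(x)\big\}\mu(dx),\\
&u(T,\mu)=\int_{\R^d}g(x,\mu)\mu(dx),
\end{aligned}\right.
\end{align}
posed on $[0,T]\times\Pt$. With $\tau_w\mu$ the image of $\mu$ under $x\mapsto x+w$, the partial Hessian is
\[
\mathcal Hu(\mu):=D_w^2\,u(\tau_w\mu)\big|_{w=0}.
\]
Cheung, Tai and Qiu \cite{CTQ} proved that the unique bounded viscosity solution of \eqref{HJB}, in their sense, is the value function $v(t,\Law(\xi))=\sup_\alpha J(t,\xi,\alpha)$ of the mean field control problem
\begin{align}
J(t,\xi,\alpha)&:=\E\Big[\int_t^Tf\big(s,X_s,\PP^{W^0}_{X_s},\alpha_s\big)ds+g\big(X_T,\PP^{W^0}_{X_T}\big)\Big],\nonumber\\
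X_s&=\xi+\int_t^sb\big(q,X_q,\PP^{W^0}_{X_q},\alpha_q\big)dq+\sigma(W_s-W_t)+\sigma^0(W^0_s-W^0_t).\label{dyn}
\end{align}
Here $\PP^{W^0}_{X_s}$ is the law of $X_s$ given the common noise $W^0$. Viscosity solutions are needed because $v$ develops shocks when $\sigma^0=0$. The term containing $\mathcal H$ is itself a viscosity, but it acts only along the translations by $E:=\operatorname{Range}\sigma^0$. We ask which part of a shock it removes.

\medskip\noindent
The operator $\mathcal H$ has mainly served to prove comparison principles; see Bayraktar, Ekren and Zhang \cite{BEZ}, Daudin, Jackson and Seeger \cite{DJS}, and, for more general common noise, Bayraktar, Ekren, He and Zhang \cite{BEHZ}. The singular set is better understood without common noise. In finite dimensions we refer to Cannarsa and Sinestrari \cite{CS}. For mean field control with smooth data and nondegenerate idiosyncratic noise, Cardaliaguet and Souganidis \cite{CaSo}, following Briani and Cardaliaguet \cite{BC}, proved that $v$ is $C^1$ on an open dense set. They point out that the extension to common noise is unclear.

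\medskip\noindent
Additive common noise is known to regularize when the interaction goes through the mean; see Foguen Tchuendom \cite{FT}, Delarue and Foguen Tchuendom \cite{DF}, and Cardaliaguet and Jourdain \cite{CJ}. At the other extreme, it has no effect on a translation invariant problem. This second fact rests on an exact symmetry, so it leaves open whether the noise removes all singularities for generic data. Two finite-dimensional results are close to our question. Federico, Ferrari and Rosestolato \cite{FFR} showed that semiconvex supersolutions of degenerate HJB equations are differentiable along the range of the volatility. Collot, Ghoul and Masmoudi \cite{CGM} constructed solutions of the Burgers equation with transverse viscosity whose gradient blows up. The first result restricts the direction of a jump, and the second describes the first singular time. Neither determines which jumps of a developed shock are still present.

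\medskip\noindent
We take $b,f,g$ of class $C^{1,1}$ and $\sigma,\sigma^0$ constant, of any rank. Suppose that without common noise the value function is locally $\max(u_+,u_-)$, where $u_\pm$ are classical solutions and no control maximizes the Hamiltonian for both. Put $\Gamma:=u_+-u_-$. Across the \emph{front} $\{\Gamma=0\}$ the gradient jumps by $\|\p_\mu\Gamma\|_{L^2(\mu)}$. The \emph{contour} is the part of the front that is tangent to the noise:
\begin{equation}\label{contour}
\mathcal C:=\Big\{(t,\mu):\ \Gamma(t,\mu)=0,\quad \int_{\R^d}\p_\mu\Gamma(t,\mu)(x)\,\mu(dx)\perp E\Big\}.
\end{equation}
It is cut out by $1+\dim E$ equations. Let $v_k$ be the value functions for a sequence of common noises with range $E$ that tends to zero. The data may be perturbed at the same time. We prove the following.
\begin{enumerate}[(i).]
\item Away from the contour, the jumps of the gradient of $v_k$ tend to zero (Theorem \ref{erase}).
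\item Let $(t_0,\mu_0)\in\mathcal C$, with $\mathcal H\Gamma(t_0,\mu_0)$ definite on $E$. Then the gradient of $v_k(t_0,\cdot)$ jumps at measures $\mu_k\to\mu_0$, and these jumps converge to the full value $\|\p_\mu\Gamma\|_{L^2(\mu_0)}$ (Theorems \ref{families} and \ref{survive}).
\item If the limiting problem is invariant under translations by $E$ and its perturbations are periodic along $E$, the noise need not be small. A full jump survives near every orbit contained in the front (Theorem \ref{survive}).
\end{enumerate}
At the surviving points there are two maximizing sequences whose flows leave the front on opposite sides (Proposition \ref{nonunique}). Hence, for every $\sigma$ and every small enough multiple of a given $\sigma^0\neq0$, differentiability and uniqueness fail on an open set of data (Corollary \ref{open}). Statement (i) follows quickly from an analogue of \cite{FFR}; the main results are (ii) and (iii). We do not treat tangencies of saddle type, which can occur only when $\dim E\ge2$.

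\medskip\noindent
The mechanism is as follows. Near the front the gradient of $v_k$ is close to $p\,\p_\mu u_++(1-p)\,\p_\mu u_-$ for some $p\in[0,1]$, and a smooth viscous layer would take every intermediate value of $p$. We slide a piece of orbit $\{\tau_w\mu\}$ towards the front from the side where $p\approx1$, and stop when it first meets the set $\{p\le1-\eta\}$. From the contact point the common noise can only move the state along the orbit, while an optimal drift moves the orbit away from the front. So the state cannot cross the layer, and this forces $p\approx1$ on one side of the contact point. A second comparison of controls forces $p\approx0$ on the other side. Sliding and cones of monotonicity are ideas from free boundary theory \cite{CaSa}. Here they are combined with dynamic programming, and no regularity of $v_k$ beyond semiconvexity is used.

\medskip\noindent
Section 2 fixes the setting and the assumptions. Section 3 collects the properties of the value function that we need. Section 4 analyzes $v_k$ near a shock and contains the key step, Proposition \ref{key}. The main theorems and an example are in Section 5.

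\section{Preliminary}

\subsection{Setting and Notations}

We use the framework of \cite{CTQ}. The probability space is a product $\Omega^0\times\Omega^1$. The first factor carries a $d$-dimensional Brownian motion $W^0$, with filtration $(\mathcal F^0_s)$. The second carries a $d$-dimensional Brownian motion $W$ and an independent atomless $\sigma$-algebra $\mathcal G$. Expectation over $\Omega^1$ is written $\E^1$. The set $A\subset\R^d$ is compact. A control from time $t$ is an $A$-valued process that is progressively measurable for the filtration generated by $\mathcal G$, $W^0$ and the increments of $W$ after $t$.

Let $\HH:=L^2(\Omega^1;\R^d)$, with scalar product $\ip\cdot\cdot$ and norm $\|\cdot\|$. Initial conditions belong to the subspace $\HH_0$ of $\mathcal G$-measurable variables. We regard the solution of \eqref{dyn} as an $\HH$-valued process on $\Omega^0$, and $\Law$ denotes the law on $\Omega^1$. Thus $\Law(X_s)=\PP^{W^0}_{X_s}$. We write $b_s$ and $f_s$ for the coefficients evaluated along the controlled process. Recall that for $\xi\in\HH$ and $\nu\in\Pt$,
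\begin{equation}\label{quot}
\mathcal W_2(\Law(\xi),\nu)=\inf\{\|\xi-\xi'\|:\ \xi'\in\HH,\ \Law(\xi')=\nu\},
\end{equation}
and that the same holds in $\HH_0$.

A function $u(t,\mu)$ and its lift $u(z)=u(t,\Law(\xi))$, where $z=(t,\xi)$, are denoted by the same letter. We write $Du(t,\xi)=\p_\mu u(t,\mu)(\xi)$ and $\nabla u=(\p_tu,Du)$. The scalar product and norm of $\R\times\HH$ are $z\cdot z'$ and $|z|$.

The class $PC_1^{1,2}$ of \cite[Definition 2.4]{CTQ} consists of the $L$-differentiable functions $u$ such that $u$, $\p_tu$, $\p_\mu u$, $\p_x\p_\mu u$ and $\mathcal Hu$ are jointly continuous, $|\p_tu|+|\mathcal Hu|+\|\p_x\p_\mu u\|_{L^2(\mu)}$ is bounded, and $\|Du(t,\xi)\|\le C(1+\|\xi\|)$. The lifts of these functions are $C^1$. We need the following case of the It\^o formula \cite[Theorem 2.6]{CTQ}: if $\xi\in\HH_0$ and $\nu_s=\Law(\xi+\sigma(W_s-W_t))$, then
\begin{equation}\label{ito}
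u(s,\nu_s)-u(t,\nu_t)=\int_t^s\Big\{\p_tu(q,\nu_q)+\frac12\int_{\R^d}\tr\big[\sigma\sigma^\top\p_x\p_\mu u(q,\nu_q)\big]d\nu_q\Big\}dq.
\end{equation}

For $M\ge0$ we put
\[
\mathcal P^M:=\big\{\mu\in\Pt:\ \mathcal W_2\big(\mu*\mathcal N(0,h\sigma\sigma^\top),\mu\big)\le Mh\ \text{ for all }h>0\big\}.
\]
This set is translation invariant, and it is all of $\Pt$ if $\sigma=0$. It contains every measure $\nu*\mathcal N(0,sI_d)$ as soon as $M\ge|\sigma|^2/(2\sqrt s)$. To see this, couple the two Gaussians through the square roots of their covariances.

\subsection{Assumptions and Shocks}

\begin{assumption}\textbf{\textup{(C).}}
The matrices $\sigma$ and $\sigma^0$ are constant, and $b,f,g$ are continuous. There is $K>0$ such that $|b|,|f|,|g|,|\sigma|,|\sigma^0|\le K$ and, for $\phi\in\{b,f,g\}$ and $a\in A$:
\begin{enumerate}[(1).]
\item $|\phi(t,x,\mu,a)-\phi(t',x',\mu',a)|\le K\big(|t-t'|+|x-x'|+\mathcal W_1(\mu,\mu')\big)$;
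\item $(t,x,\xi)\mapsto\phi(t,x,\Law(\xi),a)$ has a $K$-Lipschitz Fr\'echet derivative on $[0,T]\times\R^d\times\HH$.
\end{enumerate}
\end{assumption}

This implies Assumptions (A*) and (B) of \cite{CTQ}. So $v$ is well defined and is the unique bounded viscosity solution of \eqref{HJB} \cite[Proposition 3.3, Theorems 6.2 and 6.3]{CTQ}. The \emph{jump} of its gradient at $(t,\mu)$ is
\[
[v](t,\mu):=\sup_{\|\zeta\|_{L^2(\mu)}\le1}\ \lim_{\theta\downarrow0}\frac{v(t,\xi+\theta\zeta(\xi))+v(t,\xi-\theta\zeta(\xi))-2v(t,\xi)}{\theta},\qquad\Law(\xi)=\mu.
\]
For $0<t<T$ the limit exists by Proposition \ref{semi} below. The jump is zero wherever $v(t,\cdot)$ is $L$-differentiable.

We now fix reference data $(b,f,g,\sigma)$ satisfying (C). Their value function for $\sigma^0=0$ is denoted by $v^\circ$, and their Hamiltonian is
\[
H(z,P):=\E^1\Big[\sup_{a\in A}\big\{f(t,\xi,\Law(\xi),a)+b(t,\xi,\Law(\xi),a)\cdot P\big\}\Big],\qquad z=(t,\xi),\ P\in\HH.
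\]

\begin{definition}\label{shock}
A \emph{shock} of $v^\circ$ consists of an open set $\mathcal U\subset(0,T)\times\Pt$ and functions $u_\pm\in PC_1^{1,2}$ such that, on $\mathcal U$:
\begin{enumerate}[(1).]
\item $u_+$ and $u_-$ satisfy the differential equation in \eqref{HJB} with $\sigma^0=0$, and $v^\circ=\max(u_+,u_-)$;
\item $c(z):=H(z,Du_+)+H(z,Du_-)-2H\big(z,\tfrac12(Du_++Du_-)\big)>0$.
\end{enumerate}
We put $\Gamma:=u_+-u_-$. The front $\{\Gamma=0\}$ and the contour \eqref{contour} are regarded as subsets of $\mathcal U$.
\end{definition}

Condition (2) says that no control maximizes both Hamiltonians. It implies $D\Gamma\ne0$, and it is equivalent to $D\Gamma\neq0$ when $H$ is strictly convex on the relevant range of $P$. Since $H$ is $K$-Lipschitz in $P$, we have $c\le K\|D\Gamma\|$.

\begin{assumption}\textbf{\textup{(P).}}
A shock of $v^\circ$ is given. The data $(b_k,f_k,g_k,\sigma,\sigma^0_k)$ satisfy (C) with the same $K$, and $(b_k,f_k,g_k)\to(b,f,g)$ uniformly. All the $\sigma_k^0$ have the same range $E\neq\{0\}$. One of the following holds:
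\begin{enumerate}[(P1).]
\item $\sigma_k^0\to0$;
\item $b,f,g$, $\mathcal U$ and $u_\pm$ are invariant under $(x,\mu)\mapsto(x+w,\tau_w\mu)$ for every $w\in E$.
\end{enumerate}
The value function of the $k$-th problem is denoted by $v_k$.
\end{assumption}

\section{Basic Properties}

The constants $C$ in this section depend only on $K$, $T$ and $d$, unless stated otherwise.

\begin{prop}[Dynamic Programming]\label{dpp}
Suppose that (C) holds. Then $v(t,\cdot)$ and $J(t,\cdot,\alpha)$ are $C$-Lipschitz. For every control $\alpha$ from $(t,\zeta)$, with $\zeta\in\HH_0$, the process
\[
N_s:=\int_t^s\E^1[f_q]\,dq+v(s,X_s)
\]
is an $(\mathcal F_s^0)$-supermartingale. If $\alpha$ is $\epsilon$-optimal, then $\E N_s\ge N_t-\epsilon$, and for every $e\in\HH_0$,
\begin{equation}\label{shift}
v(t,\zeta+e)-v(t,\zeta)\ge\E\big[v(s,X_s+e)-v(s,X_s)\big]-C\|e\|(s-t)-\epsilon.
\end{equation}
\end{prop}

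\begin{proof}
Let $X'$ start from $\zeta+e$ and use the same control. Gr\"onwall's inequality gives, $\PP^0$-a.s.,
\[
\|X_s'-X_s\|\le C\|e\|,\qquad \|X'_s-X_s-e\|\le C\|e\|(s-t).
\]
The Lipschitz bounds follow. The dynamic programming principle \cite[Theorem 3.4]{CTQ} gives $\E N_s\le N_t$. Applied from an intermediate time, with the past of $W^0$ frozen, it gives the supermartingale property. For $\epsilon$-optimal $\alpha$ we then have $\E N_s\ge\E N_T=J(t,\zeta,\alpha)\ge N_t-\epsilon$. Subtracting this from the inequality $\E N'_s\le N'_t$ for $X'$ yields \eqref{shift}.
\end{proof}

The next proof uses the time change of Buckdahn, Cannarsa and Quincampoix \cite{BCQ}.

\begin{prop}[Semiconvexity]\label{semi}
Suppose that (C) holds and let $T'<T$. There is $\Lambda=\Lambda(K,T,T',d)$ such that $v(z)+\frac\Lambda2|z|^2$ is convex on $(0,T')\times\HH$.
\end{prop}

\begin{proof}
Here $C$ may also depend on $T'$. Let $z^\pm=(t^\pm,\xi^\pm)$ have midpoint $z=(t,\xi)$. By law invariance we may take $\xi^\pm\in\HH_0$. Brownian scaling puts the three problems on $[0,1]$, with a common set of controls. The state equation becomes
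\[
X_s=\xi+\int_0^s(T-t)\,b\big(t+(T-t)q,X_q,\Law(X_q),\alpha_q\big)dq+\sqrt{T-t}\,(\sigma W_s+\sigma^0W_s^0),
\]
and the running reward is rescaled like the drift. Fix a control, and let $X^\pm$ and $X$ be the three states. Put $\delta:=(1+\sup_{s\le1}|W^0_s|)\,|z^+-z^-|$. Gr\"onwall's inequality gives $\|X^+_s-X^-_s\|\le C\delta$.

Let $S:=X^++X^--2X$. By (C)(2), the average of the drifts of $X^\pm$ differs from the drift at $(t,\frac12(X^++X^-))$ by at most $C(\delta^2+|X^+-X^-|^2)$. By (C)(1), the latter drift differs from that of $X$ by at most $C(|S|+\E^1|S|)$. Since $\sqrt{T-t}$ is smooth for $t\le T'$, we get
\[
\E^1|S_s|\le C\delta^2+C\int_0^s\E^1|S_q|\,dq.
\]
Hence $\E^1|S_s|\le C\delta^2$. The same two comparisons for $f$ and $g$ bound the second difference of the payoff by $C\,\E\delta^2\le C|z^+-z^-|^2$. Taking the supremum over controls gives $v(z^+)+v(z^-)-2v(z)\ge-C|z^+-z^-|^2$. As $v$ is bounded, this proves the claim.
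\end{proof}

We write $\p v(z)$ for the set of $\pi=(\pi_0,P)\in\R\times\HH$ such that
\begin{equation}\label{sub}
v(z')\ge v(z)+\pi\cdot(z'-z)-\tfrac\Lambda2|z'-z|^2\qquad\text{for all }z'\in(0,T')\times\HH.
\end{equation}
We use the following standard facts of convex analysis. The sets $\p v(z)$ are nonempty and locally bounded, and weak limits of subgradients at points converging to $z$ belong to $\p v(z)$. The one-sided derivative of $v$ in a direction $e$ is $\max_{\pi\in\p v(z)}\pi\cdot e$. Finally, $v(z')-v(z)=\pi\cdot(z'-z)$ for some subgradient $\pi$ at some point of the segment $[z,z']$.

The next statement is the counterpart of \cite[Theorem 2.3]{FFR} in our setting.

\begin{prop}\label{along}
Suppose that (C) holds, and let $0<t<T$ and $\xi\in\HH_0$. If $(\pi_0^1,P^1)$ and $(\pi_0^2,P^2)$ belong to $\p v(t,\xi)$, then $\E^1[P^1-P^2]$ is orthogonal to the range of $\sigma^0$.
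\end{prop}

\begin{proof}
Use a constant control on $[t,t+h]$. Proposition \ref{dpp} and \eqref{sub} give
\[
\E\max_{i=1,2}\ip{P^i}{X_{t+h}-\xi}\le O(h).
\]
Divide by $\sqrt h$ and let $h\to0$. The variables $(W_{t+h}-W_t)/\sqrt h$ tend to zero weakly in $\HH$. So $\E\max_i\{\E^1[P^i]\cdot\sigma^0Z\}\le0$ for a standard Gaussian vector $Z$. The left side equals $|\sigma^{0\top}\E^1[P^1-P^2]|/\sqrt{2\pi}$.
\end{proof}

\begin{prop}\label{unif}
Under (P), $v_k\to v^\circ$ uniformly.
\end{prop}

\begin{proof}
By Gr\"onwall's inequality, replacing $(b_k,f_k,g_k)$ by $(b,f,g)$ changes all payoffs by an amount that tends to zero uniformly. Under (P1) the same holds when $\sigma^0_k$ is then replaced by $0$. Under (P2) this second replacement only translates the state by a vector of $E$, and it changes no payoff.
\end{proof}

\section{The Value Function near a Shock}

Assumption (P) is in force throughout this section.

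\subsection{The Phase Variable}

For $z$ in the lift of $\mathcal U$ and $\pi=(\pi_0,P)\in\p v_k(z)$, define
\[
p(z,\pi):=\frac{\ip{P-Du_-(z)}{D\Gamma(z)}}{\|D\Gamma(z)\|^2},\qquad
p_k^+(z):=\max_{\pi\in\p v_k(z)}p(z,\pi),\qquad p_k^-(z):=\min_{\pi\in\p v_k(z)}p(z,\pi).
\]
Up to normalization, $p_k^\pm$ are the one-sided derivatives of $v_k-u_-$ along the vector field $\p_\mu\Gamma$. Hence they depend only on $(t,\mu)$. The function $p_k^+$ is upper semicontinuous, and $p_k^-$ is lower semicontinuous.

Fix $(t_0,\mu_0)\in\mathcal U$ and a lift $z_0=(t_0,\xi_0)$ with $\xi_0\in\HH_0$. Put
\[
\pi_\pm:=\nabla u_\pm(z_0),\quad P_\pm:=Du_\pm(z_0),\quad n:=P_+-P_-,\quad H_\pm:=H(z_0,P_\pm),\quad c_0:=c(z_0).
\]
Let $\mathcal B$ be the ball of radius $2\rho$ about $z_0$.

\medskip\noindent\textbf{Convention.}
Statements in this section hold for $\rho$ small and then $k$ large. We write $o(1)$ for a quantity bounded in norm by a deterministic number $\epsilon(\rho,k)$ with
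\[
\lim_{\rho\to0}\ \limsup_{k\to\infty}\ \epsilon(\rho,k)=0.
\]
This number may depend on fixed constants such as $M$ and $\kappa$ below, but not on points or controls. The auxiliary parameters $\theta$, $h$ and $1/m$ tend to zero with $\rho$ and $k$ fixed.

\begin{lemma}\label{flat}
Let $z\in\mathcal B$, $\pi\in\p v_k(z)$ and $p=p(z,\pi)$. Then:
\begin{enumerate}[(1).]
\item $\pi=p\,\pi_++(1-p)\pi_-+o(1)$ and $-o(1)\le p\le1+o(1)$;
\item $p=1+o(1)$ if $\Gamma(z)\ge\rho^4$, and $p=o(1)$ if $\Gamma(z)\le-\rho^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every unit vector $e\in\R\times\HH$, \eqref{sub} and Proposition \ref{unif} give
\[
\pi\cdot e\le\rho^{-5}\big(v^\circ(z+\rho^5e)-v^\circ(z)\big)+o(1)\le\max_\pm\pi_\pm\cdot e+o(1).
\]
So $\pi$ is within $o(1)$ of the segment $[\pi_-,\pi_+]$, which proves (1). If $|\Gamma(z)|\ge\rho^4$, then $v^\circ$ equals a single branch on the ball of radius $\rho^5$ about $z$. Only that branch enters the maximum, and (2) follows.
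\end{proof}

We record three consequences. The jump $[v_k](z)$ is at least $(p_k^+-p_k^-)\|D\Gamma\|$, and it is at most the diameter of the projection of $\p v_k(z)$ on $\HH$. Therefore
\begin{equation}\label{jump}
[v_k]=(p_k^+-p_k^-)\|n\|+o(1)\qquad\text{on }\mathcal B.
\end{equation}
Next, item (2) shows that
\begin{equation}\label{off}
\text{if }z_k\to z_0\text{ and }\Gamma(z_0)\neq0,\quad\text{then}\quad p_k^\pm(z_k)\to\mathbf 1_{\{\Gamma(z_0)>0\}}.
\end{equation}
Finally, for $(s,X),(s,X')\in\mathcal B$, the mean value property gives
\begin{equation}\label{mv}
v_k(s,X')-v_k(s,X)=\ip{P_+}{X'-X}-(1-p)\ip n{X'-X}+o(1)\|X'-X\|
\end{equation}
for some $p$ with $\inf_{[X,X']}p_k^-(s,\cdot)\le p\le1+o(1)$.

The phase variable is almost monotone in every direction transversal to the front. The point of the next lemma is that this holds at all scales, including those below the width of the viscous layer.

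\begin{lemma}\label{mono}
Fix $\kappa>0$. Let $(t,\mu)$ and $(s,\nu)$ have lifts in $\mathcal B$, and put $\delta:=|s-t|+\mathcal W_2(\mu,\nu)$. If $\Gamma(s,\nu)-\Gamma(t,\mu)\ge\kappa\delta>0$, then
\[
p_k^-(s,\nu)\ge p_k^+(t,\mu)-o(1).
\]
\end{lemma}

\begin{proof}
By \eqref{quot} there are lifts $z\in\mathcal B$ and $z'$ with $|z'-z|\le2\delta$. Lemma \ref{flat} also applies at $z'$, since its proof works on any ball of radius $O(\rho)$. Choose subgradients $\pi$ at $z$ and $\pi'$ at $z'$ that attain $p_k^+(z)$ and $p_k^-(z')$. Adding the two inequalities \eqref{sub} gives $(\pi'-\pi)\cdot(z'-z)\ge-4\Lambda\delta^2$. Moreover,
\[
(\pi_+-\pi_-)\cdot(z'-z)=\Gamma(z')-\Gamma(z)+o(1)\delta .
\]
By Lemma \ref{flat}, $\big(p_k^-(z')-p_k^+(z)\big)\big(\Gamma(z')-\Gamma(z)\big)\ge-o(1)\delta$, and the claim follows.
\end{proof}

\subsection{Motion Relative to the Front}\label{motion}

Suppose now that $\Gamma(z_0)=0$ and $(t_k,\mu_k)\to(t_0,\mu_0)$. Choose $\xi_k\in\HH_0$ of law $\mu_k$ with $\xi_k\to\xi_0$. We write $(t,\xi)$ for $(t_k,\xi_k)$ and put $\bar t:=t+\rho^3$. For $t\le s\le\bar t$, $w\in E$ and $Y\in\HH$, define
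\[
\Xi(s,w,Y):=\xi+w+\sigma(W_s-W_t)+Y,\qquad y(s,Y):=\ip nY-(H_+-H_-)(s-t).
\]
The number $y$ measures the displacement across the front that is not caused by the common noise.

\begin{lemma}\label{cone}
Let $|w|\le\rho$ and $\|Y\|\le\rho/2$. Put $X:=\Xi(s,w,Y)$ and $R:=s-t+\|Y\|$. Then $(s,X)\in\mathcal B$ and
\begin{align}
u_\pm(s,X)&=u_\pm(t,\xi+w)+\ip{P_\pm}Y-H_\pm(s-t)+o(1)R,\label{expu}\\
\Gamma(s,X)&=\Gamma(t,\xi+w)+y(s,Y)+o(1)R.\label{expG}
\end{align}
If $M$ and $\kappa>0$ are fixed, $\mu_k\in\mathcal P^M$ and $y(s,Y)\ge\kappa R>0$, then
\begin{equation}\label{incone}
p_k^-(s,X)\ge p_k^+(t,\xi+w)-o(1).
\end{equation}
\end{lemma}

\begin{proof}
The inclusion in $\mathcal B$ holds because $\|W_s-W_t\|=O(\rho^{3/2})$. By the equation for $u_\pm$, the integrand in \eqref{ito} equals $-H(\cdot,Du_\pm)=-H_\pm+o(1)$. This gives \eqref{expu} for $Y=0$. The general case follows because $Du_\pm=P_\pm+o(1)$ on $\mathcal B$. Subtraction gives \eqref{expG}.

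If $\mu_k\in\mathcal P^M$, then $s-t+\mathcal W_2(\Law(X),\tau_w\mu_k)\le(M+1)R$. So \eqref{incone} follows from \eqref{expG} and Lemma \ref{mono}.
\end{proof}

Consider a control for the $k$-th problem, started at time $t$ from $\xi+w+\theta n$. Its state is $X_s=\Xi(s,w_s,Y_s)$, where
\[
w_s:=w+\sigma_k^0(W^0_s-W^0_t)\in E,\qquad Y_s:=\theta n+\int_t^sb_q\,dq.
\]
Define the rates at which the control is suboptimal for the two branches:
\[
\Ex_\pm(s):=H_\pm-\E^1[f_s]-\ip{P_\pm}{b_s}.
\]
They are bounded, and $y_s:=y(s,Y_s)$ satisfies
\begin{equation}\label{ydot}
y_s=\theta\|n\|^2+\int_t^s(\Ex_--\Ex_+)\,dq.
\end{equation}
When $|w_s|\le\rho$, freezing the coefficients at $z_0$ shows that
\begin{equation}\label{lax}
\Ex_\pm(s)\ge-o(1),\qquad\Ex_+(s)+\Ex_-(s)\ge c_0-o(1).
\end{equation}
By measurable selection there is a $\mathcal G$-measurable $a_+$ that attains the supremum in $H(z_0,P_+)$. If $\alpha_s=a_+$ and $|w_s|\le\rho$, then $\Ex_+(s)=o(1)$.

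\subsection{Orbits Lying on One Side of the Front}

\begin{prop}\label{key}
Let $(t_k,\mu_k)\to(t_0,\mu_0)$, where $\Gamma(t_0,\mu_0)=0$ and all $\mu_k$ belong to one set $\mathcal P^M$. Let $0<\eta\le c_0/(16K\|n\|)$ and $\rho_0>0$. Suppose that for all large $k$,
\begin{equation}\label{oneside}
p_k^+(t_k,\tau_w\mu_k)\ge1-\eta\qquad\text{for every }w\in E\text{ with }|w|\le\rho_0.
\end{equation}
Then $p_k^+(t_k,\mu_k)\to1$, and every limit point of $p_k^-(t_k,\mu_k)$ is $0$ or $1$.
\end{prop}

\begin{proof}
We use the notation of Section \ref{motion}, with $\rho\le\rho_0$. Note that $\eta\le1/16$.

\medskip\noindent\textbf{Part 1. The upper phase is pure.}
We prove that
\begin{equation}\label{pure}
p_k^+(t,\xi+w)\ge1-o(1)\qquad\text{for every }w\in E\text{ with }|w|\le\rho/2.
\end{equation}
Fix such a $w$, a small $\theta>0$ and then a large integer $m$. Let $\alpha$ be $1/m$-optimal from $\zeta:=\xi+w+\theta n$. Put
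\[
\Delta:=\rho^3/m,\qquad s_j:=t+j\Delta,\qquad\beta_s:=\tfrac12\theta\|n\|^2+\tfrac12c_0(s-t).
\]
Let $j_*$ be the first $j\le m$ at which $y_{s_j}<\beta_{s_j}$ or $|w_{s_j}|>3\rho/4$. Put $j_*=m$ if there is none. By Proposition \ref{dpp}, the losses $L_j:=N_{s_j}-\E[N_{s_{j+1}}|\mathcal F^0_{s_j}]$ satisfy
\begin{equation}\label{loss}
L_j\ge0,\qquad\sum_{j<m}\E L_j\le1/m.
\end{equation}

\medskip\noindent\textbf{Step 1A. One time step.}
Work on the event $\{j<j_*\}$. Let $\tilde\alpha$ follow $\alpha$ until $s_j$ and equal $a_+$ afterwards, and mark the associated processes with a tilde. Since $\tilde N$ is a supermartingale,
\begin{equation}\label{compete}
\E\big[\tilde N_{s_{j+1}}-N_{s_{j+1}}\,\big|\,\mathcal F^0_{s_j}\big]\le L_j.
\end{equation}
The two states are driven by the same additive noises. Hence
\[
\|\tilde X_{s_{j+1}}-X_{s_{j+1}}\|\le2K\Delta,\qquad|\tilde N_{s_{j+1}}-N_{s_{j+1}}|\le C\Delta.
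\]
Let $Y$ lie on the segment $[Y_{s_{j+1}},\tilde Y_{s_{j+1}}]$. Then $\|Y\|\le\theta\|n\|+K(s_{j+1}-t)$. For large $m$ it follows that
\[
y(s_{j+1},Y)\ge\beta_{s_{j+1}}-C\Delta\ge\kappa\,(s_{j+1}-t+\|Y\|),\qquad\kappa:=\min\Big\{\frac{\|n\|}4,\frac{c_0}{2+2K}\Big\}.
\]
Suppose that $|w_s|\le\rho$ on $[s_j,s_{j+1}]$. By \eqref{incone} and \eqref{oneside}, we have $p_k^-\ge1-\eta-o(1)$ on the segment between the two states. So \eqref{mv} gives
\[
\tilde N_{s_{j+1}}-N_{s_{j+1}}\ge\int_{s_j}^{s_{j+1}}(\Ex_+-\tilde\Ex_+)\,ds-\big(2K\|n\|\eta+o(1)\big)\Delta
\ge\int_{s_j}^{s_{j+1}}\Ex_+\,ds-\big(\tfrac18c_0+o(1)\big)\Delta.
\]
By \eqref{ydot} and \eqref{lax}, $\dot y\ge c_0-2\Ex_+-o(1)$. Consequently
\[
y_{s_{j+1}}-y_{s_j}\ge\big(\tfrac34c_0-o(1)\big)\Delta-2\big(\tilde N_{s_{j+1}}-N_{s_{j+1}}\big).
\]
The event that $|w_s|$ exceeds $\rho$ during the step has conditional probability at most $C\Delta/\rho^2=o(1)$. On it both sides of the last inequality are $O(\Delta)$. Using \eqref{compete}, we conclude that
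\begin{equation}\label{drift}
\E\big[y_{s_{j+1}}-y_{s_j}\,\big|\,\mathcal F^0_{s_j}\big]\ge\tfrac12c_0\Delta-2L_j\qquad\text{on }\{j<j_*\}.
\end{equation}

\medskip\noindent\textbf{Step 1B. The state escapes from the front.}
Summing \eqref{drift} gives
\[
y_{s_{j_*}}-\beta_{s_{j_*}}\ge\tfrac12\theta\|n\|^2-2\sum_{j<m}L_j+\mathcal M,
\]
where $\mathcal M$ is a sum of $m$ martingale differences bounded by $C\Delta$. Thus $\E\mathcal M^2\le C/m$. Together with \eqref{loss}, this shows that $\PP(y_{s_{j_*}}<\beta_{s_{j_*}})\to0$ as $m\to\infty$. Also $\PP(\sup_{s\le\bar t}|w_s|>3\rho/4)\le C\rho$. Hence, for large $m$, the event
\[
G:=\big\{|w_{\bar t}|\le\rho,\ \ y_{\bar t}\ge\tfrac12c_0\rho^3\big\}
\]
has probability $1-o(1)$.

By \eqref{oneside} and Lemma \ref{flat}(2), $\Gamma(t,\xi+w')\ge-\rho^4$ for all $w'\in E$ with $|w'|\le\rho$. On $G$, \eqref{expG} therefore gives $\Gamma(\bar t,\cdot)\ge\rho^4$ on the segment $[X_{\bar t},X_{\bar t}+\theta n]$. By Lemma \ref{flat}(2) and \eqref{mv},
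\[
v_k(\bar t,X_{\bar t}+\theta n)-v_k(\bar t,X_{\bar t})=\theta\big(\ip{P_+}n+o(1)\big)\qquad\text{on }G.
\]
Off $G$ this difference is $O(\theta)$. Apply \eqref{shift} with $e=\theta n$ and let $m\to\infty$. We obtain
\[
\frac{v_k(t,\xi+w+2\theta n)-v_k(t,\xi+w+\theta n)}\theta\ge\ip{P_+}n-o(1).
\]
As $\theta\downarrow0$, the left side tends to the maximum of $\ip Pn$ over $\p v_k(t,\xi+w)$. Lemma \ref{flat}(1) now yields \eqref{pure}. In particular, $p_k^+(t_k,\mu_k)\to1$.

\medskip\noindent\textbf{Part 2. The lower phase is pure.}
All limit points of $p_k^-(t_k,\mu_k)$ lie in $[0,1]$. Suppose that $p_k^-(t_k,\mu_k)>\ell$ along a subsequence, for some $\ell\in(0,1)$. We prove that $p_k^-(t_k,\mu_k)\to1$ along it.

Fix $\kappa\in(0,c_0/2)$. Let $h>0$ be small, put $\theta:=h^2$, and let $\alpha$ be $h^3$-optimal from $\xi-\theta n$. Let $\tilde\alpha\equiv a_+$ start from the same point. By lower semicontinuity, $p_k^->\ell$ in a neighborhood of $(t,\xi)$. Consider the event $G_h$ on which $|w_s|\le\rho/2$ for $t\le s\le t+h$, and the segment $\{t+h\}\times[X_{t+h},\tilde X_{t+h}]$ lies in that neighborhood. Its probability tends to $1$ as $h\to0$.

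On $G_h$, cut the segment into the part where $y\ge\kappa h$ and the part where $y\le\kappa h$. On the first part $p_k^-\ge1-o(1)$, by \eqref{incone} and \eqref{pure}. On the second part $p_k^-\ge\ell$. Applying \eqref{mv} to each part gives
\[
N_{t+h}-\tilde N_{t+h}\le-\int_t^{t+h}\Ex_+\,ds+(1-\ell)(\kappa h-y_{t+h})^++o(1)h.
\]
By \eqref{ydot} and \eqref{lax}, $(\kappa h-y_{t+h})^+\le\kappa h+\int_t^{t+h}\Ex_+\,ds+o(1)h$. Therefore
\[
N_{t+h}-\tilde N_{t+h}\le-\ell\int_t^{t+h}\Ex_+\,ds+(\kappa+o(1))h\qquad\text{on }G_h.
\]
Off $G_h$ both sides are $O(h)$. Proposition \ref{dpp} gives $\E[N_{t+h}-\tilde N_{t+h}]\ge-h^3$, so
\[
\E\int_t^{t+h}\Ex_+\,ds\le\big(\kappa/\ell+o(1)\big)h.
\]
Now use Markov's inequality, \eqref{ydot} and \eqref{lax}. They show that the event $G_h\cap\{y_{t+h}\ge c_0h/2\}$ has probability at least $1-C\kappa/\ell-o(1)$. On this event, \eqref{incone} and \eqref{pure} give $p_k^-\ge1-o(1)$ on the segment $[X_{t+h},X_{t+h}+\theta n]$. By \eqref{mv} and \eqref{shift},
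\[
\frac{v_k(t,\xi)-v_k(t,\xi-\theta n)}\theta\ge\ip{P_+}n-C\kappa/\ell-o(1).
\]
As $h\to0$, the left side tends to the minimum of $\ip Pn$ over $\p v_k(t,\xi)$. Lemma \ref{flat}(1) gives $\liminf_kp_k^-(t_k,\mu_k)\ge1-C\kappa/\ell$, with $C$ independent of $\kappa$. Letting $\kappa\to0$ completes the proof.
\end{proof}

\section{Erasure and Survival of Shocks}

\subsection{Erasure away from the Contour}

\begin{theorem}\label{erase}
Suppose that (P) holds. Then $[v_k](t_k,\mu_k)\to0$ whenever $(t_k,\mu_k)$ converges to a point of $\mathcal U\setminus\mathcal C$. In particular, $[v_k]\to0$ uniformly on compact subsets of $\mathcal U\setminus\mathcal C$.
\end{theorem}

\begin{proof}
Choose lifts $z_k\to z_0$ in $\R\times\HH_0$. By \eqref{jump}, it suffices to show that $p_k^+(z_k)-p_k^-(z_k)\to0$. If $\Gamma(z_0)\ne0$, this is \eqref{off}. Otherwise there is $w\in E$ with $\E^1[n]\cdot w\ne0$. Let $P^1$ and $P^2$ be the components in $\HH$ of subgradients attaining $p_k^+(z_k)$ and $p_k^-(z_k)$. Proposition \ref{along} and Lemma \ref{flat} give
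\[
0=\E^1[P^1-P^2]\cdot w=\big(p_k^+(z_k)-p_k^-(z_k)\big)\,\E^1[n]\cdot w+o(1).\qedhere
\]
\end{proof}

\subsection{Survival on the Contour}

We first locate the surviving jumps inside prescribed families with $1+\dim E$ parameters.

\begin{theorem}\label{families}
Suppose that (P) holds. Let $Q\subset E$ be compact, and let $\lambda\mapsto(t_\lambda,\mu_\lambda)$ be a continuous path from $[0,1]$ to $(0,T)\times\mathcal P^M$, for some $M$. Assume that $Z(\lambda,w):=(t_\lambda,\tau_w\mu_\lambda)$ belongs to $\mathcal U$ for all $(\lambda,w)\in[0,1]\times Q$, and that
\[
\min_{w\in Q}\Gamma(Z(0,w))<0<\min_{w\in Q}\Gamma(Z(1,w)).
\]
Assume also one of the following:
\begin{enumerate}[(a).]
\item $\Gamma\circ Z>0$ on $[0,1]\times\p Q$, where the boundary is taken in $E$;
\item $Q$ is a closed fundamental cell of a full lattice in $E$, and translations by this lattice leave $\mathcal U$, $u_\pm$ and all $(b_k,f_k,g_k)$ invariant.
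\end{enumerate}
Then for large $k$ there are points $Z_k\in Z([0,1]\times Q)$ such that
\[
p_k^+(Z_k)\to1,\qquad p_k^-(Z_k)\to0,\qquad\frac{[v_k](Z_k)}{\|D\Gamma(Z_k)\|}\to1.
\]
Every accumulation point of $(Z_k)$ lies on the contour.
\end{theorem}

\begin{proof}
Let $\eta>0$ be the minimum of $c/(16K\|D\Gamma\|)$ on the compact set $Z([0,1]\times Q)$. By lower semicontinuity, the set
\[
S_k:=\big\{(\lambda,w)\in[0,1]\times Q:\ p_k^-(Z(\lambda,w))\le1-\eta\big\}
\]
is compact. By \eqref{off} and compactness, for large $k$ it is nonempty and does not meet $\{\lambda=1\}$. Choose $(\lambda_k,w_k)\in S_k$ with $\lambda_k$ maximal, and put $Z_k:=Z(\lambda_k,w_k)$. For $\lambda>\lambda_k$ we have $p_k^+\ge p_k^->1-\eta$ on $Z(\{\lambda\}\times Q)$. Upper semicontinuity of $p_k^+$ therefore gives
\begin{equation}\label{contact}
p_k^-(Z_k)\le1-\eta\le p_k^+(Z(\lambda_k,w))\qquad\text{for all }w\in Q.
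\end{equation}

Take any subsequence along which $(\lambda_k,w_k)\to(\lambda_*,w_*)$. By \eqref{off} and \eqref{contact},
\[
\Gamma(Z(\lambda_*,w_*))\le0\le\Gamma(Z(\lambda_*,w))\qquad\text{for all }w\in Q.
\]
In case (a), it follows that $w_*$ is interior to $Q$. In case (b), these inequalities and \eqref{contact} extend by periodicity to all $w\in E$. In either case $w\mapsto\Gamma(Z(\lambda_*,w))$ has a local minimum on $E$ at $w_*$, with value $0$. So $Z(\lambda_*,w_*)\in\mathcal C$, and \eqref{oneside} holds along the subsequence for some $\rho_0>0$.

Proposition \ref{key} gives $p_k^+(Z_k)\to1$. It also gives $p_k^-(Z_k)\to0$, because \eqref{contact} excludes the limit $1$. The limit of the jump follows from \eqref{jump}. Since the subsequence was arbitrary, these limits hold along the whole sequence.
\end{proof}

\begin{theorem}\label{survive}
Suppose that (P) holds, and let $(t_0,\mu_0)$ lie on the contour.
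\begin{enumerate}[(1).]
\item If $\mathcal H\Gamma(t_0,\mu_0)$ is positive or negative definite on $E$, there are $\mu_k\to\mu_0$ such that
\[
[v_k](t_0,\mu_k)\longrightarrow\|\p_\mu\Gamma(t_0,\mu_0)\|_{L^2(\mu_0)}.
\]
\item If (P2) holds and all $(b_k,f_k,g_k)$ are invariant under one full lattice in $E$, there are $\mu_k\to\mu_0$ and a bounded sequence $w_k\in E$ such that $[v_k](t_0,\tau_{w_k}\mu_k)$ has the same limit. Here $\sigma^0_k$ need not tend to zero.
\end{enumerate}
In both cases $p_k^+\to1$ and $p_k^-\to0$ at these points.
\end{theorem}

\begin{proof}
For (1), exchange $u_+$ and $u_-$ if necessary so that $\mathcal H\Gamma$ is positive definite on $E$. The exchange replaces $p_k^\pm$ by $1-p_k^\mp$, and so does not affect the conclusion. Let $Q$ be a small closed ball of $E$ about $0$. Then $\Gamma(t_0,\xi_0+w)>0$ for $w\in Q\setminus\{0\}$. Moreover, $\ip{D\Gamma}n>0$ near $z_0$. For small $\theta>0$, the path
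\[
\lambda\mapsto\big(t_0,\Law(\xi_0+(2\lambda-1)\theta n)\big)
\]
therefore satisfies all the sign conditions of Theorem \ref{families}(a). These strict inequalities persist after convolution with $\mathcal N(0,sI_d)$ for small $s>0$. The convolved path lies in some $\mathcal P^M$, so Theorem \ref{families} applies. The resulting family can be placed in any neighborhood of $(t_0,\mu_0)$, and a diagonal argument gives (1).

For (2), use the same paths and take for $Q$ a fundamental cell. Now $\Gamma\circ Z$ does not depend on $w$, and Theorem \ref{families}(b) applies.
\end{proof}

\subsection{Non-uniqueness and an Example}

\begin{prop}\label{nonunique}
Suppose that (P) holds and that $(t_k,\mu_k)$ converges to a point $(t_0,\mu_0)$ of the front, with $p_k^+(t_k,\mu_k)\to1$ and $p_k^-(t_k,\mu_k)\to0$. Then there is $h>0$ with the following property. For all large $k$ and for each sign, the $k$-th problem from $(t_k,\mu_k)$ has a maximizing sequence of controls along which
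\[
\PP\Big(\pm\Gamma\big(t_k+h,\PP^{W^0}_{X_{t_k+h}}\big)\ge\tfrac12c(t_0,\mu_0)\,h\Big)\ge\tfrac34 .
\]
In particular, the flows of the two sequences have no common limit in law.
\end{prop}

\begin{proof}
We use the notation of Section \ref{motion} and take $h=\rho^3$. By symmetry it suffices to treat the minus sign. Let $\alpha$ be $\theta^2$-optimal from $\xi-\theta n$, with $\theta>0$ small.

Under either (P1) or (P2), the variables $v_k(\bar t,X_{\bar t})-v^\circ(\bar t,X_{\bar t}-w_{\bar t})$ tend to zero in $L^1$ as $k\to\infty$, uniformly in the control. Likewise $\Gamma(t,\xi+w_{\bar t})\to0$ in probability. Hence \eqref{expu} with $w=0$ gives
\[
-\theta^2\le\E N_{\bar t}-N_t=-\E\min_\pm\int_t^{\bar t}\Ex_\pm\,ds+o(1)h.
\]
By \eqref{lax}, this minimum is at most $c_0h/8$ with probability $1-o(1)$. Then \eqref{ydot}, \eqref{lax} and \eqref{expG} show that, with probability $1-o(1)$, we have $(\bar t,X_{\bar t})\in\mathcal B$ and $|\Gamma(\bar t,X_{\bar t})|\ge\frac23c_0h$. Lemma \ref{flat} and \eqref{shift} now yield
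\[
\frac{v_k(t,\xi)-v_k(t,\xi-\theta n)}\theta\ge\ip{P_-}n+\|n\|^2\,\PP\big(\Gamma(\bar t,X_{\bar t})>0\big)-o(1).
\]
Since $p_k^-(t_k,\mu_k)\to0$, the left side is $\ip{P_-}n+o(1)$ for small $\theta$. Therefore $\Gamma(\bar t,X_{\bar t})\le-\frac23c_0h$ with probability $1-o(1)$.

When started from $\xi$, the same control is $O(\theta)$-optimal, and its state changes by $O(\theta)$. Fix $\rho$ small and $k$ large, and let $\theta\to0$.
\end{proof}

\begin{corollary}\label{open}
Let $d\ge1$, and let $\sigma$ and $\sigma^0\ne0$ be $d\times d$ matrices. There are $T$, $A$ and smooth periodic data $(b,f,g)$ such that, for every large $K$, some $\varepsilon_0>0$ has the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $(b',f',g',\sigma,\varepsilon\sigma^0)$ satisfy (C) with constant $K$ and
\[
\|b'-b\|_\infty+\|f'-f\|_\infty+\|g'-g\|_\infty\le\varepsilon_0 .
\]
Then there is a measure $\mu$ such that the value function of this problem is not $L$-differentiable at $(T/2,\mu)$. Moreover, there are two maximizing sequences from $(T/2,\mu)$ whose flows have no common limit in law.
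\end{corollary}

\begin{proof}
Let $\psi(x):=\sum_i\cos x_i$. For small $T$, the problems
\[
\p_t\varphi_\pm+\tfrac12\tr[\sigma\sigma^\top D^2_x\varphi_\pm]+\tfrac12|D_x\varphi_\pm|^2=0,\qquad\varphi_\pm(T,\cdot)=\pm\psi,
\]
have smooth solutions. These are even and periodic in $x$, and $\varphi_\pm=\pm\psi+O(T)$ in $C^2$. Let $A$ be a closed ball containing the ranges of $D_x\varphi_\pm$. Take $b=a$ and $f=-\frac12|a|^2$. Put
\[
t_0:=T/2,\qquad x_0:=(1,\dots,1),\qquad\mu_0:=\tfrac12(\delta_{x_0}+\delta_{-x_0}),\qquad\gamma:=\tfrac12(\varphi_+-\varphi_-)(t_0,x_0).
\]
By It\^o's formula, $u_\pm(t,\mu):=\int\varphi_\pm(t,\cdot)\,d\mu\mp\gamma$ are the value functions without common noise for the terminal rewards $\pm(\int\psi\,d\mu-\gamma)$. They are classical solutions and belong to $PC_1^{1,2}$. At $(t_0,\mu_0)$ both equal
\[
2\omega:=\tfrac12(\varphi_++\varphi_-)(t_0,x_0)=\tfrac14T|D_x\psi(x_0)|^2+O(T^2)>0.
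\]
Choose a smooth $\Phi$ with $|y|\le\Phi(y)\le\max(|y|,\omega)$, and put $g(\mu):=\Phi(\int\psi\,d\mu-\gamma)$. Without common noise, freezing the path of $W^0$ shows that controls independent of $W^0$ suffice. Hence
\[
\max(u_+,u_-)\le v^\circ\le\max(u_+,u_-,\omega),
\]
and $v^\circ=\max(u_+,u_-)$ near $(t_0,\mu_0)$. At that point we have
\[
\Gamma=0,\qquad\int\p_\mu\Gamma\,d\mu_0=0,\qquad c=\tfrac14\|D\Gamma\|^2>0,\qquad\mathcal H\Gamma=-2\cos(1)\,I_d+O(T).
\]
So we have a shock, and $(t_0,\mu_0)$ is a point of its contour at which $\mathcal H\Gamma$ is negative definite.

If no $\varepsilon_0$ had the stated property, there would be a sequence of counterexamples satisfying (P) with (P1). This contradicts Theorem \ref{survive}(1) and Proposition \ref{nonunique}.
\end{proof}

\begin{remark}
Theorem \ref{erase} says that jumps away from the contour tend to zero. It does not say that $v_k$ is differentiable there.

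When $\dim E=1$, and in particular when $d=1$, Theorems \ref{erase} and \ref{survive} cover every point of the front except the tangencies at which $\mathcal H\Gamma$ vanishes on $E$. When $\dim E\ge2$, the form $\mathcal H\Gamma$ may be indefinite on $E$. The orbit then crosses the front, so the sliding argument does not produce \eqref{oneside}. Whether the jump survives at such saddle points is not decided here.
\end{remark}

\end{document}
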